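# Optimal Weights for Uniform Sign Recovery by the Weighted Elastic Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Zhang proved that the weighted elastic net (WEN) recovers the signs of a sparse vector if the given weights satisfy an irrepresentable condition and the signal is at least of order $\sigma\sqrt{s\log p/n}$. We determine what the best weights achieve. The design is fixed and arbitrary, the noise is Gaussian, and one weight vector, independent of the response, must serve all sign patterns with at most $s$ nonzero entries. Such weights exist if and only if a spectral radius $\rho_s$ of the design is below one. One weight vector is then optimal in every coordinate. At confidence $1-2/p^2$, our necessary and sufficient penalty levels and worst-sign signal thresholds agree within a factor $\sqrt{3/2}+o(1)$. We also give a polynomial-time algorithm. If any weights succeed at sparsity $s$ with signals of size $K\sigma\sqrt{\log p/n}$, it finds and certifies weights that succeed with signals of the same order at sparsity of order $s/K^4$. Unless P = NP, certification must lose a constant factor in sparsity.

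**Key words:** weighted elastic net, variable selection, irrepresentable condition, optimal weights, verifiable conditions

**AMS subject classification:** 62J05, 62J07, 15B48, 68Q17

## 1. Introduction

An imaging mass spectrometry experiment records thousands of correlated ion intensities at each pixel of a tissue section, and only a few of them are expected to mark disease. To find these few, Hong and Zhang [5] introduced the weighted elastic net (WEN), in which each predictor carries its own penalty weight. They used standard deviations of the intensities as weights. Their main theorem gives sufficient conditions for the estimated signs to be correct with probability at least $1-2/p^2$.

That theorem treats the weights as given. It does not say whether suitable weights exist or how to choose them. Its hypotheses involve the unknown coefficients, and its signal threshold grows with the square root of the number of relevant predictors.

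Since the support is unknown, we ask for one weight vector, computed from the design alone, that works for every sign pattern with at most $s$ nonzero entries. For this problem, with Gaussian noise, we prove three results.

1. Suitable weights exist exactly when $\rho_s<1$. One weight vector then gives the least penalty levels and the least worst-sign signal thresholds in all coordinates, up to a ratio of two Gaussian quantiles (Theorem 5). If the hypotheses of [5] hold for all these sign patterns and $s\le p/2$, our threshold is smaller than the one in [5] and has a bound involving neither $\sqrt s$ nor an eigenvalue.

2. If bounded weights work at sparsity $s$ with irrepresentability margin $\eta$, then nearly as good weights can be computed and certified in polynomial time at sparsity of order $\eta^2s$ (Theorem 8). Corollary 9 assumes only that some WEN succeeds at a given signal level.

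3. A constant loss in the certified sparsity is unavoidable unless P = NP (Proposition 10).

Section 2 reviews earlier consistency conditions. Section 3 constructs the optimal weights and proves the main theorem. Section 4 contains the algorithm, the hardness result, and an example in which standard deviation weights fail and the optimal weights succeed.

## 2. Sparse Selection Models

Consider the linear model
$$\mathbf y=\mathbf X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\mathbf I_n),\quad\sigma>0,\tag{2.1}$$
where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ is fixed and has nonzero columns. On $\mathbb R^n$ we use the inner product $\langle\mathbf u,\mathbf u'\rangle=\mathbf u^T\mathbf u'/n$ and its norm $\|\cdot\|$. Put $\mathbf C=\mathbf X^T\mathbf X/n$. Inequalities between vectors are coordinatewise.

For weights $w>0$, $\mathbf W=\operatorname{diag}(w)$, $\lambda_1>0$ and $\lambda_2\ge0$, the WEN minimizes
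$$\tfrac12\|\mathbf y-\mathbf X\beta\|^2+\lambda_1\|\mathbf W\beta\|_1+\tfrac{\lambda_2}2\|\mathbf W\beta\|_2^2.\tag{2.2}$$
Equal weights give the elastic net [21], and the Lasso [11] if also $\lambda_2=0$. We say that $\beta^*$ is *recovered* if every minimizer has the sign vector of $\beta^*$.

Multiplying $\mathbf x_j$ and $w_j$ by the same positive number only rescales $\beta_j$. We therefore assume throughout that $\|\mathbf x_j\|=1$. For centered columns, weighting by the column standard deviations then means $w=\mathbf 1$.

Let $S$ be the support of $\beta^*$, $\mathbf d=\operatorname{sgn}(\beta^*_S)$ and $\bar w=\max_{i\in S}w_i$. In this normalization, Theorem 2 of [5] assumes $\Lambda_{\min}(\mathbf C_{SS})\ge\lambda_0>0$ and, for some $\eta\in(0,1)$ and all $j\notin S$,
$$\Big|\mathbf C_{jS}(\mathbf C_{SS}+\lambda_2\mathbf W_S^2)^{-1}\Big(\mathbf W_S\mathbf d+\frac{\lambda_2}{\lambda_1}\mathbf W_S^2\beta_S^*\Big)\Big|\le(1-\eta)w_j,\tag{2.3}$$
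$$\lambda_1w_j\ge\frac{4\sigma}{\eta}\sqrt{\frac{2\log(p-|S|)}n},\tag{2.4}$$
$$\min_{i\in S}|\beta_i^*|>\frac{\sqrt{|S|}}{\lambda_0}\max\Big\{4\sigma\sqrt{\frac{6\log p}n},\ 2\big(\lambda_2\bar w^2\|\beta^*\|_\infty+\lambda_1\bar w\big)\Big\}.\tag{2.5}$$

For a prescribed penalty, such conditions are well understood. The Lasso is treated in [18, 15, 10], the elastic net in [6], and the weighted Lasso in [19, 4]. In particular, Wainwright [15] gave necessary conditions, and sufficient ones with $\|\mathbf C_{SS}^{-1}\|_\infty$ in place of $\sqrt{|S|}/\lambda_0$. Requiring the Lasso condition for all signs gives Tropp's exact recovery condition [12]. The adaptive Lasso [20] takes its weights from the response and lies outside our setting.

The closest work on choosing weights from the design is that of Kelner, Koehler, Meka and Rohatgi [8]. They compute a rescaling that gives small prediction error for a class of Gaussian designs. On the side of verification, Juditsky and Nemirovski [7] give tractable certificates for $\ell_1$ recovery. For matrices with the restricted isometry property of order $s$, these are guaranteed to reach sparsity of order $\sqrt s$. Restricted eigenvalue and related conditions are NP-hard to check [3].

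We are not aware of earlier work that identifies the optimal weights for uniform sign recovery, or that competes with them in polynomial time.

## 3. Optimally Weighted Elastic Net Model

Fix an integer $s\ge1$. Call $(j,S)$ an *$s$-pair* if $|S|\le s$, $j\notin S$, and the columns of $\mathbf X_S$ are linearly independent. The empty set is allowed. Regressing $\mathbf x_j$ on $\mathbf X_S$ gives
$$\mathbf a^{j,S}=\mathbf C_{SS}^{-1}\mathbf C_{Sj},\qquad\mathbf r^{j,S}=\mathbf x_j-\mathbf X_S\mathbf a^{j,S},\qquad\nu_{j,S}=\|\mathbf r^{j,S}\|\le1.$$
Write $|\mathbf a|_w=\sum_iw_i|a_i|$. We say that $w>0$ has *margin* $\eta\in(0,1]$ *at order $s$* if
$$|\mathbf a^{j,S}|_w\le(1-\eta)w_j\quad\text{for all $s$-pairs}.\tag{3.1}$$
We call $w$ *$s$-admissible* if it has some margin at order $s$ and
$$|\mathbf a^{j,S}|_w+\nu_{j,S}\le w_j\quad\text{for all $s$-pairs}.\tag{3.2}$$
The two terms on the left account for shrinkage and for noise. Taking $S=\varnothing$ shows that admissible weights satisfy $w\ge\mathbf 1$.

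We begin with the Karush–Kuhn–Tucker conditions. Let $\beta^*$ have support $S$ and signs $\mathbf d$ on $S$, and suppose that $\Theta=\mathbf C_{SS}^{-1}$ exists. Define
$$\tilde\beta=\beta_S^*+\Theta\mathbf X_S^T\epsilon/n,\qquad\zeta_j=\langle\mathbf r^{j,S},\epsilon\rangle\quad(j\notin S).$$
Then $\tilde\beta_i\sim N(\beta_i^*,\sigma^2\Theta_{ii}/n)$ and $\zeta_j\sim N(0,\sigma^2\nu_{j,S}^2/n)$. Put
$$\mathbf h=(\mathbf I+\lambda_2\mathbf W_S\Theta\mathbf W_S)^{-1}(\lambda_1\mathbf d+\lambda_2\mathbf W_S\tilde\beta),\qquad\mathbf b=\tilde\beta-\Theta\mathbf W_S\mathbf h.\tag{3.3}$$
These definitions give
$$\mathbf h=\lambda_1\mathbf d+\lambda_2\mathbf W_S\mathbf b.\tag{3.4}$$
The first lemma is the standard witness criterion [15, 5] in these variables.

**Lemma 1.** *A minimizer of (2.2) with the signs of $\beta^*$ exists if and only if*
$$\operatorname{sgn}(\mathbf b)=\mathbf d\quad\text{and}\quad|(\mathbf a^{j,S})^T\mathbf W_S\mathbf h+\zeta_j|\le\lambda_1w_j\ \text{ for }j\notin S.\tag{3.5}$$
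*It then equals $\hat\beta=(\mathbf b,0)$. If the inequalities are strict, it is the only minimizer.*

**Proof.** For a vector $(\mathbf b',0)$ with $\operatorname{sgn}(\mathbf b')=\mathbf d$, stationarity on $S$ reads
$$\mathbf C_{SS}(\tilde\beta-\mathbf b')=\lambda_1\mathbf W_S\mathbf d+\lambda_2\mathbf W_S^2\mathbf b'.$$
By (3.3) and (3.4), the unique solution of this linear system is $\mathbf b$. For $j\notin S$ we have
$$g_j:=\langle\mathbf x_j,\mathbf y-\mathbf X_S\mathbf b\rangle=(\mathbf a^{j,S})^T\mathbf W_S\mathbf h+\zeta_j,$$
and the remaining optimality conditions are $|g_j|\le\lambda_1w_j$. This proves the equivalence.

Under (3.5), the objective at any $\beta$ exceeds its value at $\hat\beta$ by at least
$$\tfrac12\|\mathbf X(\beta-\hat\beta)\|^2+\sum_{j\notin S}(\lambda_1w_j-|g_j|)|\beta_j|.$$
With strict inequalities this vanishes only at $\beta=\hat\beta$. ∎

Next we decide when (3.1) can be satisfied. A *selection* assigns to each $j$ an $s$-pair $(j,S_j)$. Its $p\times p$ matrix $\mathbf A$ has entries $A_{ji}=|a_i^{j,S_j}|$ for $i\in S_j$ and zero otherwise. Define
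$$\rho_s=\max\{\text{spectral radius of }\mathbf A:\ \mathbf A\text{ is the matrix of a selection}\}.$$
If $\mathbf C$ is invertible and each $S_j$ contains all other indices, then $\mathbf A$ is similar to the matrix of absolute partial correlations. Thus $\rho_s<1$ is a sparse analogue of walk-summability [9] that remains meaningful for $p>n$. The next proof uses the policy improvement argument of dynamic programming [14]; see also [2].

**Lemma 2.** *Weights with a margin at order $s$ exist if and only if $\rho_s<1$. In that case every set of at most $s+1$ columns is independent, and there is a coordinatewise least $s$-admissible vector $v$. It satisfies*
$$v_j=\max_{|S|\le s,\ j\notin S}\big(|\mathbf a^{j,S}|_v+\nu_{j,S}\big).\tag{3.6}$$

**Proof.** Suppose that $w$ has a margin. Then $\mathbf Aw<w$ for every selection, so $\rho_s<1$.

Let $T$ be a minimal dependent set with $|T|\le s+1$. Then $|T|\ge2$ and $\sum_{i\in T}c_i\mathbf x_i=0$ with all $c_i\ne0$. If $j\in T$ minimizes $w_j|c_j|$, then
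$$|\mathbf a^{j,T\setminus j}|_w=\sum_{i\in T\setminus j}w_i|c_i|/|c_j|\ge w_j,$$
contrary to (3.1). So no such $T$ exists, and $\nu_{j,S}>0$ for all $s$-pairs.

Conversely, suppose that $\rho_s<1$. Give each $s$-pair a cost $c(j,S)>0$. To a selection with matrix $\mathbf A$ and cost vector $\mathbf c=(c(j,S_j))_j$ attach
$$u=(\mathbf I-\mathbf A)^{-1}\mathbf c=\sum_{l\ge0}\mathbf A^l\mathbf c>0.$$
Choose a selection that maximizes $\sum_ju_j$. We claim that
$$|\mathbf a^{j,S}|_u+c(j,S)\le u_j\quad\text{for all $s$-pairs}.\tag{3.7}$$
If this failed at $(j,S)$, replacing $S_j$ by $S$ would give a selection with
$$u'-u=(\mathbf I-\mathbf A')^{-1}(\mathbf A'u+\mathbf c'-u).$$
The right side is nonnegative and nonzero, which contradicts maximality.

Every solution $w$ of the system (3.7) satisfies $w\ge\mathbf Aw+\mathbf c$, and hence $w\ge u$. Also $u=\mathbf Au+\mathbf c$, so equality holds in (3.7) at the selected pairs.

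Taking all costs equal to one gives weights with a margin, since there are finitely many pairs. Therefore all $\nu_{j,S}$ are positive, and the costs $\nu_{j,S}$ give $v$. ∎

Signal strength will be measured by
$$m_i(S,w)=\sum_{l\in S}|\Theta_{il}|w_l+\sqrt{\Theta_{ii}},\qquad i\in S,\quad\Theta=\mathbf C_{SS}^{-1}.\tag{3.8}$$
This is nondecreasing in $w$. Hence, among admissible weights, $v$ minimizes all the $m_i(S,w)$ simultaneously.

**Lemma 3.** *Let $w$ be $s$-admissible with margin $\eta$, and let $|S|\le s$. Then*

*(a) $w_i\le m_i(S,w)\le2w_i/\eta$ for $i\in S$;*

*(b) $\|(\mathbf I+\lambda_2\mathbf W_S\Theta\mathbf W_S)^{-1}\|_\infty\le1$ for all $\lambda_2\ge0$;*

*(c) $w$ also has margin $\|w\|_\infty^{-2}$.*

**Proof.** The pair $(i,\{j\})$ gives $|C_{ij}|\le(1-\eta)w_i/w_j$ for $i\neq j$. So for every $s$-pair $(j,T)$,
$$\nu_{j,T}^2=1-\sum_{i\in T}a_i^{j,T}C_{ij}\ge1-(1-\eta)^2\ge\eta.\tag{3.9}$$
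Fix $i\in S$ and write $\mathbf a=\mathbf a^{i,S\setminus i}$ and $\nu=\nu_{i,S\setminus i}$. Block inversion gives $\Theta_{ii}=\nu^{-2}$ and $\Theta_{il}=-a_l\nu^{-2}$ for $l\ne i$. Thus
$$m_i(S,w)=(w_i+|\mathbf a|_w+\nu)/\nu^2,$$
and (a) follows from (3.2) and (3.9).

Since $|\mathbf a|_w\le w_i$, the matrix $\mathbf W_S\Theta\mathbf W_S$ is diagonally dominant. Looking at a coordinate of $\mathbf z$ of largest modulus gives $\|(\mathbf I+\lambda_2\mathbf W_S\Theta\mathbf W_S)\mathbf z\|_\infty\ge\|\mathbf z\|_\infty$. This proves (b), a case of Varah's bound [13].

For (c), take $\eta$ to be the largest margin of $w$, attained at a pair $(j,T)$. Then $\eta w_j\ge\nu_{j,T}\ge\sqrt\eta$ by (3.2) and (3.9), so $\eta\ge w_j^{-2}$. ∎

The lower bounds come from signs for which the ridge term works against recovery. The symmetry argument is that of [15].

**Lemma 4.** *Let $w>0$, let $(j,S)$ be an $s$-pair, and put $\mathbf a=\mathbf a^{j,S}$. Let $\beta^*$ have support $S$ and signs with $d_ia_i=|a_i|$. Whenever $\beta^*$ is recovered,*
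$$\zeta_j\le\lambda_1(w_j-|\mathbf a|_w).\tag{3.10}$$
*If $|\mathbf a|_w\ge w_j$, then with probability at least $1/2$ no choice of $(\lambda_1,\lambda_2)$ recovers $\beta^*$.*

**Proof.** On recovery, (3.4) gives $d_ih_i=\lambda_1+\lambda_2w_i|b_i|\ge\lambda_1$. Hence $\mathbf a^T\mathbf W_S\mathbf h\ge\lambda_1|\mathbf a|_w$, and (3.5) yields (3.10).

Now let $|\mathbf a|_w\ge w_j$. If $\nu_{j,S}>0$, recovery requires $\zeta_j\le0$. This event has probability $1/2$ and does not involve the tuning parameters.

If $\nu_{j,S}=0$, then $\zeta_j=0$, and (3.5) forces $\lambda_2=0$ and $|\mathbf a|_w=w_j$. For small $t>0$, replace $\mathbf b$ by $\mathbf b-t\mathbf a$ and set coordinate $j$ equal to $t$. Neither the fit nor the penalty changes. This gives a minimizer with wrong signs, so recovery is impossible. ∎

For $\alpha\in(0,1/2)$, with $\Phi$ the standard normal distribution function, put
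$$\tau_-=\frac\sigma{\sqrt n}\Phi^{-1}(1-\alpha),\qquad\tau_+=\frac\sigma{\sqrt n}\Phi^{-1}\Big(1-\frac\alpha{2p}\Big).$$
For $\alpha=2/p^2$ we have $\tau_+\le\sigma\sqrt{6\log p/n}$, and $\tau_+/\tau_-\to\sqrt{3/2}$ as $p\to\infty$. We can now state the main theorem.

**Theorem 5.** *Assume (2.1) with $\|\mathbf x_j\|=1$. Let $s\ge1$ and $0<\alpha<1/2$. Weights may depend on $\mathbf X$ but not on $\mathbf y$.*

*(i) Suppose $\rho_s\ge1$. For every $w>0$ there is a sign pattern with at most $s$ nonzero entries such that, for each $\beta^*$ with that pattern, with probability at least $1/2$ no choice of $(\lambda_1,\lambda_2)$ recovers $\beta^*$.*

*(ii) Suppose $\rho_s<1$. Let $w$ be $s$-admissible with margin $\eta$, for instance $w=v$, and let $\lambda_1\ge\tau_+$. Every $\beta^*$ whose support $S$ has at most $s$ elements and which satisfies*
$$2\lambda_2\|\mathbf W\beta^*\|_\infty\le\eta(\lambda_1-\tau_+),\qquad|\beta_i^*|\ge\big(\lambda_1+2\lambda_2\|\mathbf W\beta^*\|_\infty\big)m_i(S,w)\quad(i\in S)$$
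*is recovered with probability at least $1-\alpha$. In particular, with $w=v$, $\lambda_1=\tau_+$ and $\lambda_2=0$, it suffices that*
$$|\beta_i^*|\ge\tau_+\,m_i(S,v)\quad(i\in S).\tag{3.11}$$

*(iii) Fix any $w>0$, $\lambda_1>0$ and $\lambda_2\ge0$. Suppose that, for each sign pattern with at most $s$ nonzero entries, some vector with that pattern is recovered with probability at least $1-\alpha$. Then $\rho_s<1$ and $\lambda_1w\ge\tau_-v$. Moreover, for each $S$ with $|S|\le s$ and each $i\in S$, there is a sign pattern with support $S$ for which recovery with probability at least $1-\alpha$ requires*
$$|\beta_i^*|\ge\tau_-\,m_i(S,v).\tag{3.12}$$

**Proof.** (i) By Lemma 2, $w$ has no margin. So some $s$-pair has $|\mathbf a^{j,S}|_w\ge w_j$, and Lemma 4 applies.

(ii) Put $\Lambda=\lambda_1+2\lambda_2\|\mathbf W\beta^*\|_\infty\ge\tau_+$. By a union bound, with probability at least $1-\alpha$,
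$$|\tilde\beta_i-\beta_i^*|<\tau_+\sqrt{\Theta_{ii}}\quad(i\in S),\qquad|\zeta_j|<\tau_+\nu_{j,S}\quad(j\notin S).$$
On this event $|\tilde\beta_i|\le2|\beta_i^*|$, so (3.3) and Lemma 3(b) give $\|\mathbf h\|_\infty\le\Lambda$. Therefore
$$|b_i-\beta_i^*|<\Lambda\,m_i(S,w)\le|\beta_i^*|,$$
and $\operatorname{sgn}(\mathbf b)=\mathbf d$. For $j\notin S$ and $\mathbf a=\mathbf a^{j,S}$,
$$\begin{aligned}|\mathbf a^T\mathbf W_S\mathbf h+\zeta_j|&<\tau_+(|\mathbf a|_w+\nu_{j,S})+(\Lambda-\tau_+)|\mathbf a|_w\\&\le\tau_+w_j+(1+\eta)(\lambda_1-\tau_+)(1-\eta)w_j\le\lambda_1w_j.\end{aligned}$$
Lemma 1 gives recovery.

(iii) Since $1-\alpha>1/2$, part (i) gives $\rho_s<1$. For every $s$-pair, (3.10) holds with probability at least $1-\alpha$, which means
$$\lambda_1(w_j-|\mathbf a^{j,S}|_w)\ge\tau_-\nu_{j,S}>0.$$
Thus $\lambda_1w/\tau_-$ is $s$-admissible and dominates $v$.

Given $S$ and $i$, choose signs with $d_l\Theta_{il}=|\Theta_{il}|$ for $l\in S$. In particular $d_i=1$. On recovery $d_lh_l\ge\lambda_1$ for all $l$, so
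$$0<b_i\le\tilde\beta_i-\lambda_1\sum_l|\Theta_{il}|w_l\le\tilde\beta_i-\tau_-\sum_l|\Theta_{il}|v_l.$$
The last expression is Gaussian with variance $\sigma^2\Theta_{ii}/n$. It is positive with probability at least $1-\alpha$ only if (3.12) holds. ∎

**Comparison with [5].** Let $p\ge3$, $s\le p/2$ and $\alpha=2/p^2$. Suppose that the hypotheses of [5] hold, with common $w$, $\lambda_1$ and $\eta$, for at least one vector of each sign pattern with at most $s$ nonzero entries.

Evaluate (3.3) at $\epsilon=0$. Then
$$\beta_S^*-\mathbf b=(\mathbf C_{SS}+\lambda_2\mathbf W_S^2)^{-1}(\lambda_1\mathbf W_S\mathbf d+\lambda_2\mathbf W_S^2\beta_S^*).$$
So (2.5) gives $\operatorname{sgn}(\mathbf b)=\mathbf d$, and the left side of (2.3) equals $|(\mathbf a^{j,S})^T\mathbf W_S\mathbf h|/\lambda_1$. Choosing signs as in Lemma 4 shows that $w$ has margin $\eta$.

By (2.4), $\eta\lambda_1w_j\ge\tau_+$, so $\lambda_1w/\tau_+$ is admissible and dominates $v$. Now (3.8) and Lemma 3(a) give
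$$\tau_+m_i(S,v)\le\min\Big\{\frac{\lambda_1\bar w\sqrt{|S|}}{\lambda_0}+\frac{\tau_+}{\sqrt{\lambda_0}},\ \frac{2\lambda_1w_i}\eta\Big\}.$$
Since $\lambda_0\le1$, the first bound is at most three quarters of the threshold (2.5). The second contains neither $|S|$ nor $\lambda_0$.

Uniformity matters in this comparison. Condition (2.3) can hold for a particular $\beta^*$ when $\rho_s\ge1$, and Theorem 5 does not exclude recovery of that vector.

## 4. Algorithm and Complexity Results

Equation (3.6) involves all sets of size at most $s$. We show that, at the cost of a factor in $s$, one suitably chosen set for each predictor is enough.

### 4.1. Weighting Algorithm

The inner loop below is forward–backward selection [17], applied to one predictor at a time. The outer loop changes one weight multiplicatively while staying below every unknown solution, a device also used in [8].

**Algorithm (Stepwise-WEN)**

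1. Input $\mathbf C$, $s$, $\eta\in(0,1]$, $\delta\in(0,1]$ and $V\ge1$. Set $w=\mathbf 1$ and $q=1+\delta\eta/4$. A pair $(j,S)$ *fails the test* if
$$|\mathbf a^{j,S}|_w+\nu_{j,S}>qw_j\quad\text{or}\quad|\mathbf a^{j,S}|_w>q(1-\eta)w_j.$$

2. Test all pairs $(j,\{i\})$. Then, for each $j$, set $S=\varnothing$ and $\theta_i=2w_j/(sw_i)$, and repeat:

   (a) Test $(j,S)$.

   (b) If some $i\in S$ has $|a_i^{j,S}|\le\theta_i/2$, delete one such $i$.

   (c) Otherwise, if some $i\notin S\cup\{j\}$ has $|\langle\mathbf r^{j,S},\mathbf x_i\rangle|>\theta_i$, add one such $i$.

   (d) Otherwise, record $S_j=S$ and pass to the next $j$.

3. As soon as a pair $(j,S)$ fails a test, replace $w_j$ by $qw_j$. If now $w_j>V$, stop and report "infeasible". Otherwise restart Step 2.

4. When Step 2 is completed without a failed test, output $\hat w=(1+\delta)w$.

**Lemma 6.** *Only $s$-pairs are tested. Each inner loop makes at most $s^2V^2$ additions and deletions, and Step 2 is started at most $1+p\log V/\log q$ times. Throughout, $w\le w^\circ$ for every $s$-admissible $w^\circ$ with margin $\eta$.*

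**Proof.** Just before an addition, the test has been passed and no deletion is possible. Hence
$$|S|w_j/s\le|\mathbf a^{j,S}|_w\le q(1-\eta)w_j<w_j,$$
so $|S|<s$. The added column is not orthogonal to $\mathbf r^{j,S}$, so it is independent of $\mathbf X_S$.

Consider $\Psi=\nu_{j,S}^2+\frac12\sum_{i\in S}\theta_i^2$, which starts at one and is nonnegative. Adding $i$ lowers $\nu_{j,S}^2$ by at least $\langle\mathbf r^{j,S},\mathbf x_i\rangle^2>\theta_i^2$. Deleting $i$ raises it by $(a_i^{j,S})^2\nu_{i,S\setminus i}^2\le\theta_i^2/4$. Each move therefore lowers $\Psi$ by at least $\theta_i^2/4\ge(sV)^{-2}$.

Each restart multiplies a weight by $q$ and leaves it at most $V$. This bounds the number of restarts.

Initially $w=\mathbf 1\le w^\circ$. Suppose that $w\le w^\circ$ and that $(j,S)$ fails. Since $|\mathbf a^{j,S}|_w\le|\mathbf a^{j,S}|_{w^\circ}$, condition (3.1) or (3.2) for $w^\circ$ gives $qw_j<w_j^\circ$. So the update preserves $w\le w^\circ$. ∎

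The next lemma passes from the $p$ recorded regressions to all small supports. It uses the residuals as an approximate inverse of the design, an idea familiar from [7, 16].

**Lemma 7.** *Let $k$ be an integer with $1\le k\le\delta\eta^2s/22$. Any output $\hat w$ is $k$-admissible with margin $\eta/2$.*

**Proof.** Put $\kappa=1-3\eta/4\ge q(1-\eta)$, $\mathbf z_j=\mathbf a^{j,S_j}$ and $\mathbf r_j=\mathbf r^{j,S_j}$. The passed tests and the stopping rule give, for all $i\ne j$,
$$|\mathbf z_j|_w\le\kappa w_j,\qquad|\mathbf z_j|_w+\|\mathbf r_j\|\le qw_j,\qquad w_i|\langle\mathbf r_j,\mathbf x_i\rangle|\le\frac{2w_j}s.\tag{4.1}$$
The singleton tests give $|C_{ij}|\le\kappa w_i/w_j$. As in (3.9), it follows that $\langle\mathbf r_j,\mathbf x_j\rangle\ge1-\kappa^2$. Note also that
$$\frac{2k}s\le\frac{3\delta\eta^2}{32}\le\frac{1-\kappa^2}2.\tag{4.2}$$

*The margin.* Fix a set $S$ of at most $k$ independent columns. Let $\mathbf u=\sum_{i\in S}c_i\mathbf x_i$ satisfy $|\langle\mathbf x_i,\mathbf u\rangle|\le w_i$ for $i\in S$. Put
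$$L=\max_{i\in S}\frac{|c_i|}{w_i},\qquad M=\max\Big\{1,\ \max_{1\le j\le p}\frac{|\langle\mathbf x_j,\mathbf u\rangle|}{w_j}\Big\},$$
with $L=0$ if $S$ is empty.

Since $\mathbf r_i=\mathbf x_i-\mathbf X_{S_i}\mathbf z_i$, we have $|\langle\mathbf r_i,\mathbf u\rangle|\le(1+\kappa)Mw_i$. At an index $i$ attaining $L$, expanding $\mathbf u$ and using (4.1) gives
$$|\langle\mathbf r_i,\mathbf u\rangle|\ge(1-\kappa^2-2k/s)Lw_i.$$
By (4.2), $L\le2M/(1-\kappa)=8M/(3\eta)$. Consequently, for $j\notin S$,
$$|\langle\mathbf r_j,\mathbf u\rangle|\le\frac{2k}sLw_j\le\frac{\delta\eta}4Mw_j,\tag{4.3}$$
$$|\langle\mathbf x_j,\mathbf u\rangle|\le M|\mathbf z_j|_w+|\langle\mathbf r_j,\mathbf u\rangle|\le\Big(1-\frac\eta2\Big)Mw_j.\tag{4.4}$$
If $M>1$, the maximum defining $M$ is attained outside $S$, which contradicts (4.4). So $M=1$.

Given $j\notin S$, independence lets us choose $\mathbf u$ with
$$\langle\mathbf x_i,\mathbf u\rangle=w_i\operatorname{sgn}(a_i^{j,S})\quad(i\in S).\tag{4.5}$$
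Then $\langle\mathbf x_j,\mathbf u\rangle=|\mathbf a^{j,S}|_w$. By (4.4), both $w$ and $\hat w$ have margin $\eta/2$ at order $k$. In particular $\nu_{j,S}>0$, by Lemma 2.

*Admissibility.* Let $\mathbf u$ be as above, and let $\xi$ be orthogonal to the columns of $\mathbf X_S$ with $\|\xi\|\le1/(1+\delta)$. Define $M'$ like $M$, with $\mathbf u+\xi$ in place of $\mathbf u$. By (4.1),
$$|\mathbf z_l|_w+\frac{\|\mathbf r_l\|}{1+\delta}\le\frac{q+\delta\kappa}{1+\delta}\,w_l\le\Big(1-\frac{\delta\eta}4\Big)w_l.$$
Together with (4.3), this gives for every $l\notin S$
$$|\langle\mathbf x_l,\mathbf u+\xi\rangle|\le M'|\mathbf z_l|_w+\frac{\delta\eta}4w_l+\frac{\|\mathbf r_l\|}{1+\delta}\le\big(1+\kappa(M'-1)\big)w_l.$$
On $S$ the inner products are unchanged by $\xi$. Since $\kappa<1$, we conclude as before that $M'=1$.

Now take $\mathbf u$ from (4.5) and $\xi=\mathbf r^{j,S}/((1+\delta)\nu_{j,S})$. Then
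$$|\mathbf a^{j,S}|_w+\frac{\nu_{j,S}}{1+\delta}=\langle\mathbf x_j,\mathbf u+\xi\rangle\le w_j.$$
Multiplying by $1+\delta$ gives (3.2) for $\hat w$. ∎

**Theorem 8.** *Let the input be rational, and suppose that $k=\lfloor\delta\eta^2s/22\rfloor\ge1$. In time polynomial in the input length, $s$ and $V$, the algorithm does one of the following.*

*(a) It correctly reports that no $s$-admissible vector with margin $\eta$ has all entries at most $V$.*

*(b) It returns a $k$-admissible $\hat w$ with margin $\eta/2$, such that $\hat w\le(1+\delta)w^\circ$ for every $s$-admissible $w^\circ$ with margin $\eta$.*

**Proof.** The alternatives follow from Lemmas 6 and 7. Since $k\ge1$, we have $1/(\delta\eta)\le s$, so Lemma 6 bounds the number of steps by a polynomial. Each step solves a linear system in a submatrix of $\mathbf C$. The weights are powers of $q$ with polynomially bounded exponents. Comparisons involving $\nu_{j,S}$ can be made by squaring, because $\nu_{j,S}^2$ is rational. ∎

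In case (b), Theorem 5(ii) applies to $\hat w$ at order $k$ with no further assumption on the design. The lower bounds of Theorem 5 then let us compare the algorithm with every possible WEN.

**Corollary 9.** *Assume the setting of Theorem 5. Let $\mathbf C$, $K>0$ and $\delta\in(0,1]$ be rational, with $k=\lfloor\delta s/(22K^4)\rfloor\ge1$. Suppose that some fixed $(w,\lambda_1,\lambda_2)$ recovers, with probability at least $1-\alpha$, each vector with at most $s$ nonzero entries, all of modulus $K\tau_-$.*

*Then the algorithm with $\eta=K^{-2}$ and $V=K$ returns weights $\hat w$ in time polynomial in the input length and $s$. The WEN with $(\hat w,\tau_+,0)$ recovers, with probability at least $1-\alpha$, each vector with at most $k$ nonzero entries, all of modulus at least $(1+\delta)K\tau_+$.*

**Proof.** Theorem 5(iii) gives $\rho_s<1$ and $m_i(S,v)\le K$ whenever $i\in S$ and $|S|\le s$. Taking $S=\{i\}$ gives $v_i+1\le K$. By Lemma 3(c), $v$ has margin $K^{-2}$.

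So case (b) of Theorem 8 occurs, with $\hat w\le(1+\delta)v$, and the time bound holds because $V\le s$. Hence $m_i(S,\hat w)\le(1+\delta)K$, and Theorem 5(ii) applies at order $k$. ∎

### 4.2. Necessity of a Loss in Sparsity

We use the following result of Berman and Karpinski [1]. There is a constant $\omega_0\in(0,1)$ for which this problem is NP-hard: given a graph of maximum degree three and an integer $m$, distinguish independence number at least $m$ from independence number at most $(1-\omega_0)m$.

**Proposition 10.** *There are constants $\eta_0,\gamma>0$ such that, given an integer $k$ and a rational positive definite $\mathbf C$ with unit diagonal, it is NP-hard to distinguish*

*(A) $\rho_k\ge1$, from*

*(B) $w=\mathbf 1$ has margin $\eta_0$ at order $s=\lfloor(1+\gamma)k\rfloor$.*

*Hence, unless P = NP, no algorithm satisfies Theorem 8 with $k$ replaced by $\lceil s/(1+\gamma)\rceil$, even for $\eta=\eta_0$ and $V=1/\eta_0$.*

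**Proof.** Let the graph have $N$ vertices. We may assume that $N$ is large, that $N/4\le m\le N$, and that $\omega_0$ is rational. Add $3N$ isolated vertices, and put $p=4N$, $k=3N+m-1$ and $\omega=\omega_0/20$. Since $m\ge k/16$, the new independence number is either at least $k+1$ or at most $(1-\omega)k$.

Let $\mathbf G$ be the adjacency matrix, and set
$$\mu=\frac\omega{200},\qquad\gamma=\frac{\mu\omega}2=100\mu^2,\qquad c=\frac1{2k},\qquad\mathbf C=\frac{\mathbf I+\mu\mathbf G-c\mathbf 1\mathbf 1^T}{1-c}.$$
The diagonal entries equal one. The matrix is positive definite because $3\mu+cp\le3\mu+2/3<1$.

Suppose that $T$ is an independent set of the graph with $k+1$ vertices. Then $\mathbf a^{j,T\setminus j}=-\mathbf 1/k$ for each $j\in T$. A selection containing these pairs has a stochastic principal submatrix, so (A) holds.

Suppose instead that the independence number is at most $(1-\omega)k$. Let $(j,S)$ be an $s$-pair with $S\ne\varnothing$. Put
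$$\mathbf B=\mathbf I+\mu\mathbf G_{SS},\quad\mathbf g=\mathbf B^{-1}\mathbf 1,\quad\mathbf f=\mathbf G_{Sj},\quad Q=\mathbf 1^T\mathbf g,\quad D=\mu\,\mathbf g^T\mathbf f.$$
The matrix $\mathbf B^{-1}-\mathbf I$ has $\ell_1$ and $\ell_\infty$ operator norms at most $3\mu/(1-3\mu)\le4\mu$, and $\|\mathbf f\|_1\le3$. Therefore
$$|g_i-1|\le4\mu,\qquad0\le D\le\tfrac12,\qquad\mu\|\mathbf B^{-1}\mathbf f\|_1\le D+24\mu^2.$$
Let $E$ be the number of edges inside $S$. Removing one endpoint of each leaves an independent set, so $E\ge|S|-(1-\omega)k$. Thus
$$Q=|S|-\mu\mathbf 1^T\mathbf G_{SS}\mathbf g\le|S|-\mu E\le(1+\gamma-\mu\omega)k=(1-\gamma)k,$$
and $cQ/(1-cQ)\le1-\gamma$.

The normal equations $(\mathbf B-c\mathbf 1\mathbf 1^T)\mathbf a^{j,S}=\mu\mathbf f-c\mathbf 1$ have the solution
$$\mathbf a^{j,S}=\mu\mathbf B^{-1}\mathbf f-\frac{c(1-D)}{1-cQ}\,\mathbf g.$$
Consequently
$$\|\mathbf a^{j,S}\|_1\le D+24\mu^2+(1-D)(1-\gamma)\le1-26\mu^2,$$
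and (B) holds with $\eta_0=26\mu^2$.

In case (B) the vector $\mathbf 1/\eta_0$ is $s$-admissible with margin $\eta_0$. In case (A) no $k$-admissible vector exists. Since $\lceil s/(1+\gamma)\rceil=k$, the strengthened algorithm would separate the two cases. ∎

For a fixed small margin and bounded weights, the best polynomial-time loss in sparsity is therefore a constant factor greater than one. We do not know whether the dependence $\eta^2$ in Theorem 8 is optimal.

### 4.3. An Example

Let $\Sigma$ be block diagonal with blocks of size five. Each block has a central variable with correlation $1/2$ to each of four satellites, and distinct satellites have correlation $1/4$. For $\mathbf C=\Sigma$, regression coefficients on other blocks vanish. Table 1 lists the remaining ones, with the largest value of $|\mathbf a^{j,S}|_w/w_j$ for two choices of weights.

**Table 1.**

| Regression | Nonzero coefficients | Equal weights | Center $3/2$, satellites $1$ |
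|---|---|---|---|
| Center on $l\le4$ satellites | $2/(l+3)$ each | $8/7$ | $16/21$ |
| Satellite on a set containing its center | $1/2$ on the center | $1/2$ | $3/4$ |
| Satellite on $l\le3$ satellites | $1/(l+3)$ each | $1/2$ | $1/2$ |

Now let $s\ge4$ and $\max_{i,j}|C_{ij}-\Sigma_{ij}|\le c/s$ for a small constant $c$. The $\ell_1$ operator norms of the matrices $\Sigma_{SS}^{-1}$ are bounded by an absolute constant. So each $\mathbf a^{j,S}$ differs from its value under $\Sigma$ by $O(c)$ in $\ell_1$. By standard concentration of sample correlations, this covers, with high probability, normalized designs with independent $N(0,\Sigma)$ rows once $n$ is a large multiple of $s^2\log p$. In particular $p$ may far exceed $n$.

For these designs, equal weights still give a ratio above one. By Lemma 4, they fail with probability at least $1/2$ on a sign pattern with four nonzero entries, whatever the signal strength and the tuning parameters.

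The weights in the last column keep margin $1/5$, and five times these weights are admissible. Lemma 3(a) then gives $m_i(S,v)\le75$. By Theorem 5(ii), the optimal weights recover each $s$-sparse vector whose nonzero entries have modulus at least $75\sigma\sqrt{6\log p/n}$, with probability at least $1-2/p^2$.
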